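# Sketched pivoting algorithm for projecting exactly onto a finitely generated cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized algorithm is given for the exact projection of a vector $b$ onto the cone generated by the columns of a real $m\times n$ matrix $A$ of full column rank. Let $\kappa$ be the condition number of $A$, let $\kappa_k$ be the condition number left after discarding $k$ extreme singular values, and let $\omega>2$ be an admissible exponent for matrix multiplication. For every $b$, the expected number of exact arithmetic operations is $O(mn^{\omega-1})$ plus $n^\omega$ times a polynomial in $k$, $\kappa_k$ and $\log(2n\kappa)$. When these three quantities are polylogarithmic in $n$, this matches, up to logarithmic factors, the best known cost of a single exact orthogonal projection. The same bound holds for box-constrained least squares and the Lasso.

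**Mathematics Subject Classifications:** 65K05, 90C20, 90C33, 68W20

**Key words.** finitely generated cone, exact projection, finite termination, sketching, fast matrix multiplication

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank and let $b\in\mathbb R^m$. The point of the cone $\{Ax\mid x\in\mathbb R^n_+\}$ nearest to $b$ is $Ax^*$, where $x^*$ solves

$$\min_{x\in\mathbb R^n_+}\ \|Ax-b\|^2. \tag{1.1}$$

Once the support of $x^*$ is known, Problem (1.1) is solved by one orthogonal projection. This takes $O(mn^{\omega-1})$ operations, where $\omega\in(2,3]$ is any constant such that two $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.372$ [19]. We ask how much more it costs to find the support.

Several methods search for it through a sequence of orthogonal projections, among them the critical index algorithm [15], the heuristic in [7] and the recursive algorithm of Li and Zhang [14]. Li and Zhang prove finite termination, but no polynomial bound. Such methods can be slow: the Lawson–Hanson algorithm takes exponentially many steps in the worst case [5]. The semi-smooth Newton method in [8] is shown to be finite under a restriction on the cone. Picard's method [1] and the fast interior point methods [13] return approximations, and the accuracy needed to read off the support depends on $b$.

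Exact algorithms whose cost is independent of the right-hand side go back to Tardos [18]. Her scheme was extended to quadratic programs in [9, 3], and was combined with fast approximate solvers for linear programs in [4]. It alternates between solving approximately and settling at least one variable. For Problem (1.1) this may take $n$ rounds, each of which reads a dense matrix. To our knowledge, no subcubic bound uniform in $b$ has been published, even for square matrices of condition number at most $2$.

Li and Zhang emphasize two advantages of orthogonal projections over gradient methods. The answer is exact, and in their experiments it is still obtained when one singular value is made very small or six are made very large. In this paper both properties are obtained at nearly the cost of one orthogonal projection, provided that the other singular values are well conditioned. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$, and for $0\le k<n$ put

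$$\kappa=\frac{\sigma_1}{\sigma_n},\qquad \kappa_k=\min_{p,q\ge0,\ p+q=k}\frac{\sigma_{p+1}}{\sigma_{n-q}}.$$

We prove that, given $A$, $b$ and $k$, Problem (1.1) can be solved exactly in an expected number of

$$O\Big(mn^{\omega-1}+\big[(k+1)\kappa_k^3\,n^\omega+(k+1)^3\kappa_k^4\,n^2\big]\log^{C}(2n\kappa)\Big) \tag{1.2}$$

operations, where $C$ is an absolute constant. An operation is an exact $+,-,\times,\div$, square root or comparison of real numbers, or the toss of a fair coin. The output is always correct, and no nondegeneracy is assumed.

The algorithm determines the support on a hierarchy of small random compressions of the optimality conditions. Its main ingredient is an inequality, (2.6) below, which is preserved by pivoting with no loss and by compression with a small additive loss.

Several other ingredients are borrowed. The reformulation as an absolute value equation is used in [1], and the elimination of a variable of known sign is the idea of [15, 18]. Recursive blocking comes from [2], and sketches are used to choose QR pivots in [6]. Greedy enlargement of a support is familiar from compressed sensing [16], and the removal of coordinates that carry outlying directions is in the spirit of [12]. The ellipsoid method was applied to fixed points in [17].

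Section 2 presents the algorithm and its analysis for a class of piecewise linear equations. Section 3 derives (1.2) and some consequences, and Section 4 concludes.

## 2. Sketched pivoting algorithm

Let $\theta=\{1,\dots,n\}$. A set used as a subscript selects entries of a vector or columns of a matrix, and vectors are extended by zeros when necessary. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Recall that an $n\times n$ matrix can be inverted in $O(n^\omega)$ operations [2].

Throughout this section we consider the equation

$$z+Q\varphi(z)=c,\qquad Q\in\mathbb R^{n\times n},\quad \|Q\|<1. \tag{2.1}$$

Here $\varphi(z)=(\varphi_i(z_i))_{i\in\theta}$, and each $\varphi_i$ is a given $1$-Lipschitz piecewise affine function with at most two breakpoints. By the contraction principle, (2.1) has a unique solution $z^*$. Problem (1.1) will correspond to $\varphi(z)=|z|$.

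The following known facts are needed.

**Lemma 2.1** *(i) [20, Theorem 4.6.1] There is an absolute constant $C_0$ with the following property. Let $\mathcal E$ be a fixed subspace, let $\delta,\pi\in(0,1)$, and let $S$ have $r\ge C_0\delta^{-2}(\dim\mathcal E+\ln(2/\pi))$ rows and independent uniform entries $\pm r^{-1/2}$. With probability at least $1-\pi$,*

$$|(S\xi)^\top S\xi'-\xi^\top\xi'|\le\delta\|\xi\|\|\xi'\|\quad\text{for all }\xi,\xi'\in\mathcal E.$$

*(ii) [11, Theorem 7.2, applied to $W^{1/2}$] For a positive definite $n\times n$ matrix $W$ and $k<n$, $k$ steps of Cholesky factorization with diagonal pivoting give $W=W_1+W_2$, where $W_1,W_2\succeq0$, $\operatorname{rank}W_1=k$ and $\|W_2\|\le n4^k\lambda_{k+1}(W)$.*

*(iii) [10, Chapter 3] In dimension $j\ge1$, a half of an ellipsoid cut through its center can be enclosed, in $O(j^2)$ operations, in an ellipsoid whose volume is at most $e^{-1/(2j+2)}$ times the original volume.*

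The next example shows the difficulty to be overcome.

**Example 1:** Let $\varphi(z)=|z|$. Every vector $z^*$ solves (2.1) for some $c$. Take its entries to be $\pm\eta,\pm\eta^2,\dots,\pm\eta^n$ in an unknown order. If $\eta$ is small enough, an approximation of prescribed relative accuracy certifies only one sign. The next index emerges after that variable has been eliminated. Thus the pivots appear one at a time, whereas fast matrix multiplication needs them in blocks.

We begin by separating the outlying directions.

**Lemma 2.2** *Let $M\in\mathbb R^{n\times n}$ be positive definite and $0\le k<n$. In $O(n^\omega\log 2n+n^2k)$ operations one can find $\nu\in[\lambda_{k+1}(M),2\lambda_{k+1}(M)]$ and $U\in\mathbb R^{k\times n}$ with orthonormal rows such that*

$$M\preceq\nu I+(\operatorname{tr}M)\,U^\top U.$$

**Proof.** Let $h\ge1$ be the least power of two with $2^h\ge n^24^k$. Compute $W=M^h$ by repeated squaring and apply Lemma 2.1(ii). Then

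$$\lambda_{k+1}(M)^h\le\|W_2\|\le\operatorname{tr}W_2\le 2^h\lambda_{k+1}(M)^h.$$

Put $\nu=(\operatorname{tr}W_2)^{1/h}$, and let $P=U^\top U$ be the orthogonal projector onto the range of $W_1$. We have

$$M^h\preceq\nu^hI+(\operatorname{tr}M)^hP\preceq(\nu I+(\operatorname{tr}M)P)^h.$$

The claim follows because the square root is operator monotone. □

Fix $0\le k<n$ and apply Lemma 2.2 to $M=(I-QQ^\top)^{-1}$. Since $M\succeq I$, we have $\nu\ge1$. Define

$$V=(v_1,\dots,v_n)=\sqrt{\operatorname{tr}M/\nu}\;U,\qquad K=1+\frac{\operatorname{tr}M}{\nu},\qquad \gamma=\frac1{2\nu},\qquad \Gamma=\frac{16K}{\gamma}.$$

Then $M\preceq\nu(I+V^\top V)$. For $N\subseteq\theta$ and $z\in\mathbb R^N$, let

$$\|z\|_N^2=z^\top(I+V_N^\top V_N)^{-1}z=\min_{a\in\mathbb R^k}\big(\|z-V_N^\top a\|^2+\|a\|^2\big). \tag{2.2}$$

These two expressions show that

$$K^{-1/2}\|z\|\le\|z\|_N\le\|z\|,\qquad \|z_{N'}\|_{N'}\le\|z\|_N\quad(N'\subseteq N). \tag{2.3}$$

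Let $H$ be the least integer with $2^H>2n$, so that $2^H\le4n$, and put $\delta=\sqrt\gamma/(12H)$.

The algorithm keeps a list of breakpoints for each $\varphi_i$; an affine $\varphi_i$ is initially given an artificial one. Its *state* consists of the current functions and lists, the set $N$ of indices with nonempty lists, and a *base point* $z_i^0$ from the list of each $i\in N$. For $w\in\mathbb R^N$, write

$$\tilde\varphi(w)=\big(\varphi_i(z_i^0+w_i)-\varphi_i(z_i^0)\big)_{i\in N},\qquad w^*=z^*_N-z^0,\qquad y^*=\tilde\varphi(w^*).$$

If $w_i^*$ is known to be positive, or known to be negative, a *decision* can be made at $i$. We keep $\varphi_i$ on the side of $z_i^0$ that contains $z_i^*$, and continue the adjoining piece affinely over the other side. The point $z_i^0$ and any breakpoint on the other side are removed from the list. If a breakpoint remains, it becomes the base point; otherwise $i$ leaves $N$. A decision preserves $\varphi_i(z_i^*)$ and the Lipschitz bound. At most $2n$ decisions can be made.

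Call $(z,y)\in\mathbb R^N\times\mathbb R^N$ an *$s$-pair* if it agrees with a scalar multiple of $(w^*,y^*)$ outside some set of at most $s$ indices. The multiple may be zero.

**Definition 2.3** *Let $0\le j\le H$, $\alpha=\frac12-\frac{j}{4H}$ and $\beta=(1+\delta)^{j/2}$. A sketch of order $s$ and depth $j$ for the current state consists of matrices $L,X,Y\in\mathbb R^{r\times N}$ and a vector $d\in\mathbb R^r$ such that*

$$Xw^*+Yy^*=d, \tag{2.4}$$

*and, for every $s$-pair $(z,y)$ and every $a\in\mathbb R^k$, with $\psi=Xz+Yy$,*

$$\|L(z-V_N^\top a)\|\le\beta\|z-V_N^\top a\|, \tag{2.5}$$

$$\alpha\big(\|\psi\|^2+\gamma\|z\|_N^2\big)\le2(Lz)^\top\psi-\|z\|^2+\|y\|^2. \tag{2.6}$$

At every depth $\alpha\ge1/4$ and $\beta\le2$. The *residual* of $w\in\mathbb R^N$ in a sketch is the computable vector

$$\rho(w)=Xw+Y\tilde\varphi(w)-d.$$

**Lemma 2.4** *(i) In the initial state, $L=X=I$, $Y=Q$ and $d=c-z^0-Q\varphi(z^0)$ form a sketch of depth $0$ and of every order.*

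*(ii) In a sketch of order $s$, let $w$ have at most $s$ nonzero entries, and put $\Delta=w-w^*$ and $\rho=\rho(w)$. Then*

$$\tfrac14\big(\|\rho\|^2+\gamma\|\Delta\|_N^2\big)\le2\Delta^\top L^\top\rho, \tag{2.7}$$

$$\|\rho\|\le16\|\Delta\|,\qquad \|\Delta\|\le\Gamma\|\rho\|. \tag{2.8}$$

**Proof.** In (i), only (2.6) needs proof. Its right-hand side equals $\|\psi\|^2+D$, where $D=\|y\|^2-\|Qy\|^2\ge0$. From $M\preceq\nu(I+V^\top V)$ and $Q^\top(I-QQ^\top)Q\preceq I-Q^\top Q$ we obtain $\|Qy\|_\theta^2\le\nu D$. Since $z=\psi-Qy$,

$$\gamma\|z\|_\theta^2\le2\gamma\|\psi\|^2+2\gamma\nu D\le\|\psi\|^2+D.$$

This gives (2.6) with $\alpha=1/2$.

For (ii), $(\Delta,\tilde\varphi(w)-y^*)$ is an $s$-pair whose second component has norm at most $\|\Delta\|$. By (2.4), its vector $\psi$ is $\rho$. Thus (2.6) gives (2.7). The right-hand side of (2.7) is at most $4\|\Delta\|\|\rho\|$ by (2.5). Keeping either term on the left and using (2.3) gives (2.8). □

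Two operations on sketches are needed. The first brings a sketch up to date after some decisions, without changing $\alpha$ or $\beta$.

**Proposition 2.5** *Suppose that a sketch has order $s$ and $r\le n$ rows, and that $f\le s$ decisions are then made. A sketch for the new state, of order $s-f$ and with the same depth and number of rows, can be computed in $O(nr^{\omega-1})$ operations.*

**Proof.** For each move of a base point from $z_i^0$ to $z_i^1$, subtract

$$(z_i^1-z_i^0)X_i+(\varphi_i(z_i^1)-\varphi_i(z_i^0))Y_i$$

from $d$, using the values of the original $\varphi_i$. Then (2.4) holds relative to the last base point of every index in $N$.

Let $F$ be the set of indices that have left $N$, and let $N'=N\setminus F$. Relative to these base points, $y_F^*=\Sigma w_F^*$ for a known diagonal matrix $\Sigma$ with $\|\Sigma\|\le1$. Put $Z=X_F+Y_F\Sigma$.

If $L_F^\top Z\xi=0$, then (2.6) for the pair $(\xi,\Sigma\xi)$ gives $\|\xi\|_N=0$. Hence $L_F^\top Z$ is invertible, and in particular $|F|\le r$. Define

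$$E=I-Z(L_F^\top Z)^{-1}L_F^\top,\qquad (L',X',Y',d')=(L_{N'},EX_{N'},EY_{N'},Ed).$$

These can be computed within the stated cost. Since $EZ=0$, they satisfy (2.4).

Let $(z,y)$ be an $(s-f)$-pair for the new state. At most $f$ indices were affected, so every extension of $(z,y)$ to $N$ is an $s$-pair for the old state. Extending $z$ by $V_F^\top a$ proves (2.5).

Next, the vector $\psi'=X'z+Y'y$ has the form

$$\psi'=X(z+\xi)+Y(y+\Sigma\xi)\quad\text{for some }\xi\in\mathbb R^F,$$

and $L_F^\top\psi'=0$. The old inequality (2.6) therefore reads

$$\alpha\big(\|\psi'\|^2+\gamma\|z+\xi\|_N^2\big)\le2(L'z)^\top\psi'-\|z\|^2+\|y\|^2-\big(\|\xi\|^2-\|\Sigma\xi\|^2\big).$$

The last bracket is nonnegative, and $\|z+\xi\|_N\ge\|z\|_{N'}$ by (2.3). This proves (2.6) for the new state. □

The second operation reduces the number of rows.

**Proposition 2.6** *Suppose that a sketch has order at least $s\ge1$, depth $j<H$ and $r\le n$ rows. In $O(nr^{\omega-1}+nrk)$ operations one can compute data with at most*

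$$\min\{r,\ k+O(s\delta^{-2}\log2n)\}$$

*rows which, with probability at least $1-1/(16n)$, form a sketch of order $s$ and depth $j+1$.*

**Proof.** Choose $r'=O(s\delta^{-2}\log 2n)$ large enough for Lemma 2.1(i) with dimension $3s+2$ and $\pi=1/(16n^{s+1})$. If $k+r'\ge r$, keep the sketch.

Otherwise, let the rows of $U_0$ be an orthonormal basis of the range of $LV_N^\top$, and put $P=U_0^\top U_0$. Draw $S\in\mathbb R^{r'\times r}$ as in Lemma 2.1(i), and multiply $L,X,Y,d$ on the left by

$$\Theta=\begin{pmatrix}U_0\\ S(I-P)\end{pmatrix}.$$

This has the stated cost and preserves (2.4).

For $J\subseteq N$ with $|J|=\min\{s,|N|\}$, let $\mathcal E_J$ be spanned by $Lw^*$, $d$ and the columns of $L_J,X_J,Y_J$. There are at most $n^s$ such subspaces. They have dimension at most $3s+2$ and do not depend on $S$. With probability at least $1-1/(16n)$, the conclusion of Lemma 2.1(i) holds on every $(I-P)\mathcal E_J$. In that event,

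$$|(\Theta\xi)^\top\Theta\xi'-\xi^\top\xi'|\le\delta\|(I-P)\xi\|\,\|(I-P)\xi'\| \tag{2.9}$$

for all $\xi,\xi'\in\mathcal E_J+\operatorname{range}P$.

For any $s$-pair $(z,y)$, the vectors $Lz$ and $\psi$ lie in a common $\mathcal E_J$. Thus (2.9) gives (2.5) with $\beta\sqrt{1+\delta}$ in place of $\beta$. It also gives $\|\Theta\psi\|^2\le(1+\delta)\|\psi\|^2$.

Taking the minimizer $a$ in (2.2), we have

$$\|(I-P)Lz\|\le\|L(z-V_N^\top a)\|\le2\|z\|_N.$$

Hence the right-hand side of (2.6) changes by at most

$$4\delta\|z\|_N\|\psi\|\le\frac{2\delta}{\sqrt\gamma}\big(\|\psi\|^2+\gamma\|z\|_N^2\big).$$

The new data therefore satisfy (2.6) with the constant

$$\frac{\alpha-2\delta/\sqrt\gamma}{1+\delta}\ge\alpha-\frac{3\delta}{\sqrt\gamma}=\alpha-\frac1{4H}.\qquad\square$$

We now show how to recover the large entries of $w^*$ from a sketch. The first step is to solve the sketched equations approximately on a prescribed support.

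**Lemma 2.7** *Let a sketch have order $s$ and at most $n$ rows. Let $J\subseteq N$ with $j=|J|\le s$, and let $0<\varepsilon<1$. A vector $w$ supported on $J$ with*

$$\|L_J^\top\rho(w)\|\le\frac{\varepsilon\|d\|}{8\Gamma} \tag{2.10}$$

*can be found in $O\big(nj^{\omega-1}+(k+1)^2\gamma^{-1}j^2\log^2(\Gamma/\varepsilon)\big)$ operations.*

**Proof.** We may assume $J\ne\emptyset$. Put $B=L_J^\top X_J$. For $z$ supported on $J$ and $y=0$, (2.5) and (2.6) give $\|z\|^2\le2z^\top Bz$ and $\|Xz\|\le16\|z\|$. Hence $\|B^{-1}\|\le2$ and $\|B\|\le32$. Define, on $\mathbb R^J$,

$$\Psi(w)=B^{-1}L_J^\top\big(d-Y\tilde\varphi(w)\big).$$

After $O(nj^{\omega-1})$ operations, each evaluation of $\Psi$ costs $O(j^2)$. We have $L_J^\top\rho(w)=B(w-\Psi(w))$ and $\|\Psi(0)\|\le4\|d\|$. It therefore suffices to achieve

$$\|w-\Psi(w)\|\le\eta\|\Psi(0)\|,\qquad \eta=\varepsilon/(1024\Gamma).$$

If $\Psi(0)=0$, take $w=0$. Otherwise, rescale the variable so that $\|\Psi(0)\|=1$.

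For $z=\Psi(w)-\Psi(w')$ and $y=\tilde\varphi(w)-\tilde\varphi(w')$ we have $L_J^\top(Xz+Yy)=0$. By (2.6),

$$\|z\|^2+\tfrac\gamma4\|z\|_N^2\le\|w-w'\|^2.$$

Let $P$ be the orthogonal projector onto the range of $V_J^\top$. By (2.2) and (2.3), $\|z\|_N$ is at least both $K^{-1/2}\|z\|$ and $\|(I-P)z\|$. Thus $\Psi$ is $(1-1/\Gamma)$-Lipschitz and $(I-P)\Psi$ is $(1-\gamma/16)$-Lipschitz. The fixed point $\hat w$ of $\Psi$ satisfies $\|\hat w\|\le\Gamma$.

Given $a\in\operatorname{range}P$ with $\|a\|\le2\Gamma$, iterate $w\leftarrow a+(I-P)\Psi(w)$ from $w=a$. After $O(\gamma^{-1}\log(\Gamma/\eta))$ steps, the vector $\xi=w-\Psi(w)$ satisfies $\|(I-P)\xi\|\le\eta/(4\Gamma)$. If $\|\xi\|\le\eta$, we are done. This always happens when $P=0$.

Otherwise put $D=\|w-\hat w\|$, so that $D\ge\|\xi\|/2>\eta/2$. Since $\xi^\top(w-\hat w)\ge D^2/\Gamma$ and $Pw=a$,

$$(P\xi)^\top(a-P\hat w)\ge\frac{D^2}{\Gamma}-\frac{\eta D}{4\Gamma}\ge\frac{D^2}{2\Gamma}.$$

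As $\|P\xi\|\le2D$, the half-space $\{a'\mid(P\xi)^\top(a'-a)\le0\}$ contains the ball of radius $\eta/(8\Gamma)$ about $P\hat w$.

Run the ellipsoid method in $\operatorname{range}P$ with these cuts, starting from the ball of radius $2\Gamma$ about the origin. At a center $a$ with $\|a\|>2\Gamma$, use the cut with normal $a$ instead. Every cut retains the small ball about $P\hat w$. By Lemma 2.1(iii), the method stops after $O((k+1)^2\log(\Gamma/\eta))$ cuts. □

The remaining parameters are

$$\Lambda=400n\Gamma^2,\qquad \varepsilon=\Lambda^{-(H+2)},\qquad j_0=\lceil2048/\gamma\rceil,$$

$$R=1+j_0\lceil\log_2(1/\varepsilon)\rceil,\qquad s_0=Rj_0+4k\lceil\log_2K\rceil+3.$$

**Algorithm 2.8** *Recovery of the large entries*

*(S.0) Input an integer $t\ge1$ and a sketch of order at least $t(s_0-1)$. Set $J=\emptyset$, and perform $R$ rounds of (S.1)–(S.3).*

*(S.1) While some $i\in N\setminus J$ has*

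$$\tau_i:=v_i^\top(I+V_{N\setminus J}V_{N\setminus J}^\top)^{-1}v_i>\frac1{4t},$$

*add one such index to $J$.*

*(S.2) Compute $w$ supported on $J$ and satisfying (2.10). Put $g=L^\top\rho(w)$.*

*(S.3) Let $J'$ consist of the $tj_0$ indices in $N\setminus J$ with the largest $|g_i|$, or of all of $N\setminus J$ if there are fewer. Add $J'$ to $J$.*

*(S.4) After the last round, return a computed $w$ with the least $\|\rho(w)\|$.*

**Lemma 2.9** *Algorithm 2.8 is well defined. For every $T\subseteq N$ with $|T|\le2t$, its output satisfies (2.8) and*

$$\|\rho(w)\|\le91\Gamma\zeta,\qquad\text{where }\ \zeta=\|w^*_{N\setminus T}\|+\varepsilon\|w^*\|.$$

**Proof.** The determinant of $I+V_{N\setminus J}V_{N\setminus J}^\top$ lies in $[1,K^k]$ and never increases. An addition in (S.1) multiplies it by $1-\tau_i<e^{-1/(4t)}$. There are thus at most $4tk\ln K$ such additions in total. Consequently $|J|\le t(s_0-3)$ throughout, and $|J\cup T|$ never exceeds the order of the sketch. In particular, Lemmas 2.4 and 2.7 apply in every round.

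Consider one round, with $J$ as in (S.2), and write

$$\Delta=w-w^*,\qquad\rho=\rho(w),\qquad u=\|w^*_{T\setminus J}\|,\qquad u'=\|w^*_{T\cap J'}\|.$$

We may assume $\rho\ne0$ in every round. For $z=w^*_{T\setminus J}$, the Woodbury identity and (S.1) give

$$\|z\|_{N\setminus J}^2\ge\Big(1-\sum_{i\in T\setminus J}\tau_i\Big)\|z\|^2\ge\frac{u^2}2.$$

Since $\Delta=-w^*$ outside $J$, it follows from (2.3) that

$$\|\Delta\|_N\ge u/\sqrt2-\zeta. \tag{2.11}$$

We bound $\Delta^\top g$ by splitting $N$ into four parts.

- On $J$, use (2.8), (2.10) and $\|d\|=\|\rho(0)\|\le16\|w^*\|$. The contribution is at most $2\varepsilon\|w^*\|\|\rho\|$.
- On $N\setminus(J\cup T)$, apply (2.5) to $w^*_{N\setminus(J\cup T)}$. The contribution is at most $2\|w^*_{N\setminus T}\|\|\rho\|$.
- On $T\cap J'$, the contribution is at most $2u'\|\rho\|$, because $\|g_{J'}\|\le2\|\rho\|$ by (2.5).
- On $T\setminus(J\cup J')$, the choice of $J'$ gives $|g_i|\le2\|\rho\|/\sqrt{tj_0}$. The contribution is at most $2\|\rho\|u\sqrt{2/j_0}\le2\|\rho\|u\sqrt\gamma/32$.

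Together with (2.7), these bounds yield

$$\|\rho\|^2+\gamma\|\Delta\|_N^2\le16\|\rho\|\big(\zeta+u'+\sqrt\gamma\,u/32\big). \tag{2.12}$$

If $u\le45\zeta/\sqrt\gamma$, then (2.12) gives $\|\rho\|\le16(\zeta+2u)\le91\Gamma\zeta$, as required.

Suppose instead that $u>45\zeta/\sqrt\gamma$. The left-hand side of (2.12) is at least $2\sqrt\gamma\|\rho\|\|\Delta\|_N$. Using (2.11), we obtain

$$8u'\ge\Big(\frac1{\sqrt2}-\frac14\Big)\sqrt\gamma\,u-9\zeta\ge\frac14\sqrt\gamma\,u.$$

The value of $u^2$ in the next round is then at most $u^2-u'^2\le(1-\gamma/1024)u^2$. If this occurs in each of the first $R-1$ rounds, the last round has $u\le\varepsilon\|w^*\|\le\zeta$, and the previous case applies. □

The main procedure is recursive. A call at level $\ell$ tries to make $2^\ell$ decisions on a sketch whose size is roughly proportional to $2^\ell$. The state is shared by all calls, while each call keeps its own sketch. The decisions of a call include those of its subcalls.

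**Algorithm 2.10** *Sketched pivoting at level $\ell$*

*(S.0) Put $t=2^\ell$. Input a sketch of order $ts_0$ and depth $H-\ell$. If $\ell>0$, go to (S.1). If $\ell=0$ and $d=0$, halt the entire recursion. Otherwise go to (S.2).*

*(S.1) Do the following at most twice. Compress a copy of the sketch to order $ts_0/2$ by Proposition 2.6, and call level $\ell-1$ on that copy. Then update the sketch of the present call by Proposition 2.5. If the subcall made fewer than $t/2$ decisions, go to (S.2) at once. If both subcalls made $t/2$ decisions, return.*

*(S.2) Compute $w$ by Algorithm 2.8, and put*

$$\mathcal C=\{i\in N\mid |w_i|>\Gamma\|\rho(w)\|\}.$$

*(S.3) If $|\mathcal C|<t$, return. Otherwise make decisions at distinct indices $i\in\mathcal C$, according to the sign of $w_i$, until the present call has made $t$ decisions in all. Then return.*

Call a state *$\ell$-flat* if $w^*\ne0$ and at least $2^\ell$ of its entries have absolute value at least $\Lambda^{-(\ell+1)}\|w^*\|$. The next lemma says that a call falls short only when many entries are of comparable size.

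**Lemma 2.11** *Suppose that every compression succeeds. Then all decisions are correct, and a call at level $\ell$ has one of the following outcomes:*

*(i) the recursion halts, and $w^*=0$;*

*(ii) the call returns after exactly $2^\ell$ decisions;*

*(iii) the call returns after fewer decisions, in an $(\ell+1)$-flat state.*

**Proof.** We use induction on $\ell$. Before any compression or execution of (S.2), the call has made fewer than $t$ decisions. Its sketch therefore has order at least $t(s_0-1)\ge ts_0/2$, so these steps are applicable.

By (2.8) with $w=0$, we have $d=0$ if and only if $w^*=0$. This includes the case $N=\emptyset$. Also by (2.8), $w_i^*$ is nonzero and has the sign of $w_i$ for every $i\in\mathcal C$. Thus halting and all decisions are justified.

When (S.2) is reached, the state is $\ell$-flat. For $\ell>0$ this is the induction hypothesis. For $\ell=0$ it follows from $w^*\ne0$ and $\Lambda\ge\sqrt n$. It remains to show that $|\mathcal C|\ge t$ if the state is not $(\ell+1)$-flat.

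In that case put $\eta=\Lambda^{-(\ell+2)}\|w^*\|$. The set $T=\{i\mid|w_i^*|\ge\eta\}$ has fewer than $2t$ elements, so Lemma 2.9 applies with $\zeta\le(\sqrt n+1)\eta$. Hence

$$\|w-w^*\|\le\Gamma\|\rho(w)\|\le182\sqrt n\,\Gamma^2\eta<\Lambda\eta/2.$$

By $\ell$-flatness, at least $t$ indices satisfy $|w_i^*|\ge\Lambda\eta$. Each of them has $|w_i|>\Lambda\eta/2$, and so belongs to $\mathcal C$. □

We can now bound the total cost.

**Theorem 2.12** *Let $Q$ and $\varphi$ be as in (2.1), let $0\le k<n$, and put $\mu_i=1/(1-\sigma_i(Q)^2)$. For every $c$, the solution of (2.1) can be computed exactly in an expected number of*

$$O\Big(\big[(k+1)\mu_{k+1}^3n^\omega+(k+1)^3\mu_{k+1}^4n^2\big]\log^C(2n\mu_1)\Big)$$

*operations, where $C$ is an absolute constant.*

**Proof.** Call Algorithm 2.10 at level $H$ with the sketch of Lemma 2.4(i). There are at most $2^{H-\ell}$ calls at level $\ell$, and hence fewer than $8n$ compressions. Each uses fresh randomness. Conditional on the success of the earlier ones, it fails with probability at most $1/(16n)$. So all succeed with probability at least $1/2$.

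In that event, outcomes (ii) and (iii) of Lemma 2.11 are impossible at level $H$, because $2^H>2n$. The recursion therefore halts with $z_i^*=z_i^0$ for $i\in N$, while the current $\varphi_i$ is affine for $i\notin N$. Replace $\varphi_i$ by the constant $\varphi_i(z_i^0)$ for $i\in N$. Then (2.1) becomes a linear system satisfied by $z^*$. Its matrix has the form $I+Q\Sigma$ with $\|\Sigma\|\le1$, so it is nonsingular, and $z^*$ is found in $O(n^\omega)$ operations.

To count operations, let $\tilde O$ hide fixed powers of $\log(2n\mu_1)$. We have $\nu\le2\mu_{k+1}$ and $\Gamma=O(n\mu_1)$. With $\chi=k+\nu^2$, it follows that

$$R=\tilde O(\nu),\qquad s_0=\tilde O(\chi),\qquad\delta^{-2}=\tilde O(\nu).$$

In a call with $t=2^\ell$, the number $r$ of rows and the size $j$ of any set $J$ satisfy

$$r\le\min\{n,\tilde O(t\nu\chi)\},\qquad j\le\min\{n,\tilde O(t\chi)\}.$$

Apart from its subcalls, the call has three kinds of cost.

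- Compressions and updates cost $O(rn^{\omega-1}+nrk)$.
- Each of the $R$ rounds of Algorithm 2.8 costs $\tilde O(jn^{\omega-1}+(k+1)^2\nu jn)$ for Lemma 2.7. It also costs $\tilde O(rn+nk^2)$ for $g$, the selection of $J'$ and the initial values of the $\tau_i$.
- There are $\tilde O(tk)$ additions in Step (S.1) of Algorithm 2.8. After each, all the $\tau_i$ are updated in $O(nk)$ operations by the Sherman–Morrison formula.

The sum is

$$\tilde O\big(t\,[\nu\chi n^{\omega-1}+(k+1)^2\nu^2\chi n]\big).$$

There are at most $4n/t$ calls at this level and $H+1$ levels. Since $\chi\le(k+1)\nu^2$, the total is within the claimed bound. So is the cost of Lemma 2.2.

Finally, abandon a run if it attempts an undefined operation or exceeds this operation count, which is computable from the parameters. Check any output by substitution in the original equation (2.1). If the run is abandoned or the check fails, start again. The accepted output is always $z^*$, and the expected number of runs is at most two. □

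## 3. Complexity results

We apply Theorem 2.12 to

$$\min_x\ \tfrac12\|Ax-b\|^2+\sum_{i=1}^nh_i(x_i), \tag{3.1}$$

where each $h_i$ is the indicator function of a nonempty closed interval or a nonnegative multiple of the absolute value. This includes Problem (1.1), box-constrained least squares and the Lasso.

**Theorem 3.1** *Let $A\in\mathbb R^{m\times n}$ have full column rank and let $0\le k<n$. For every $b\in\mathbb R^m$, the exact solution of (3.1), and in particular of Problem (1.1), can be computed within the expected number of operations (1.2). Neither $\kappa$ nor $\kappa_k$ needs to be known.*

**Proof.** Form $A^\top A$ and $A^\top b$ in $O(mn^{\omega-1})$ operations. Lemma 2.2, applied to $A^\top A$ and its inverse, gives numbers

$$u_p\in[\sigma_{p+1}^2,2\sigma_{p+1}^2],\qquad l_q\in[\sigma_{n-q}^{-2},2\sigma_{n-q}^{-2}]\qquad(0\le p,q\le k),$$

at a cost within (1.2). Choose $p+q=k$ to minimize $u_pl_q$, so that $u_pl_q\le4\kappa_k^2$. Put $\tau=\sqrt{u_p/l_q}$ and $G=A^\top A/\tau$. All but at most $k$ eigenvalues of $G$ lie in $[1/(2\kappa_k),2\kappa_k]$. Since $G$ has condition number $\kappa^2$, all its eigenvalues lie in $[1/(2\kappa^3),2\kappa^3]$.

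Let $\pi_i$ be the proximal map of $h_i/\tau$, which is a clipping or a soft thresholding. The function $\varphi_i(z_i)=2\pi_i(z_i)-z_i$ is $1$-Lipschitz and piecewise affine, with at most two breakpoints. For Problem (1.1) it is $|z_i|$.

If $x=(z+\varphi(z))/2$, then $\tau(z_i-x_i)\in\partial h_i(x_i)$. Hence $x$ solves (3.1) whenever

$$Gx+z-x=A^\top b/\tau.$$

This is equation (2.1) with

$$Q=(G+I)^{-1}(G-I),\qquad c=2(G+I)^{-1}A^\top b/\tau.$$

The matrix $Q$ is symmetric and $\|Q\|<1$. An eigenvalue $\lambda$ of $G$ corresponds to the eigenvalue

$$\frac{\lambda+2+\lambda^{-1}}4\le\max\{\lambda,\lambda^{-1}\}$$

of $(I-Q^2)^{-1}$. Thus $\mu_{k+1}\le2\kappa_k$ and $\mu_1\le2\kappa^3$, and Theorem 2.12 gives (1.2). □

**Corollary 3.2** *Let $A=A_0+A_1$ have full column rank. Suppose that the condition number of $A_0$, the rank of $A_1$ and $\log\kappa$ are bounded by a fixed power of $\log 2n$. Then, for every $b$, Problem (1.1) can be solved exactly in $O(mn^{\omega-1}+n^\omega\log^{O(1)}2n)$ expected operations.*

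**Proof.** Let $j$ be the assumed bound on the rank, rounded up. For large $n$ we have $2j<n$. Weyl's inequalities give $\sigma_{j+1}(A)\le\sigma_1(A_0)$ and $\sigma_{n-j}(A)\ge\sigma_n(A_0)$. Apply Theorem 3.1 with $k=2j$. □

For example, a Gaussian matrix $A_0$ with $m\ge2n$ has bounded condition number with high probability. The corollary then holds for all right-hand sides, including those chosen with knowledge of the matrix. The two ill-conditioned constructions in [14] are modifications of rank one and six. They are covered when applied to such an $A_0$, as long as $\log\kappa$ stays polylogarithmic. The experiments in [14] apply them to square Gaussian matrices, which have many small singular values; for those, (1.2) does not give the same conclusion.

The last result shows that the comparison with one orthogonal projection is the appropriate one.

**Proposition 3.3** *Given $\bar\kappa\ge\kappa$, the vector $A^+b=(A^\top A)^{-1}A^\top b$ can be obtained from one instance of Problem (1.1) with the same matrix $A$ and $O(mn)$ further operations.*

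**Proof.** Let $\mathbf 1$ be the vector of ones and put $t=\sqrt n\,\bar\kappa\|b\|/\|A\|_F$. Then $t\ge\|b\|/\sigma_n\ge\|A^+b\|$. For the right-hand side $b+tA\mathbf 1$, the unconstrained minimizer is $A^+b+t\mathbf 1$. It is nonnegative, so it also solves Problem (1.1). □

Thus, for $m=n$ and bounded $\kappa$, an exponent below that of matrix multiplication in (1.2) would give the same improvement for the exact solution of dense linear systems of bounded condition number.

## 4. Conclusion

When $k$, $\kappa_k$ and $\log\kappa$ are polylogarithmic in $n$, the exact projection onto a cone with $n$ linearly independent generators can be computed, for every $b$, at the cost of one orthogonal projection up to logarithmic factors. This is a statement about exact arithmetic. No bound on bit complexity or rounding error is claimed, and the algorithm has not been tested numerically. We leave open whether randomization can be avoided, and whether the exponent $\omega$ can be kept with only polylogarithmic dependence on $\kappa_k$.
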